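\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\Leb{{\rm Leb}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A sharp bandwidth threshold for least squares volatility change point estimation with fitted drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion with unknown drift is observed at $n$ equidistant times in a fixed interval, and its variance parameter changes by a small amount $\vartheta_n$ at an unknown instant. This instant is estimated by least squares from the residuals of a kernel estimator of the drift with bandwidth $h\to0$. On a fixed interval the kernel estimator diverges, and we ask how small $h$ can be before the change is lost. For $nh$ larger than a power of $\log n$, we prove that the change point estimator is consistent if and only if $nh|\vartheta_n|\to\infty$. It then has the same limit law as with known drift. At the threshold the outcome depends on the occupation density of the path: the estimator either keeps its full rate, with a randomly tilted limit law, or misses by an amount of order one. Testing and estimation of the two variances require the stronger condition $nh^2\to\infty$. The results rest on a bound of Hanson--Wright type for the untrimmed Nadaraya--Watson smoother when the design is the random walk generated by the errors.
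\end{abstract}

\section{Introduction}

Locating a break in a sequence of observations is a classical problem, which goes back to the inspection schemes of Page (1954) and is surveyed in Cs\"org\H{o} and Horv\'ath (1997). For a break in variance the standard tools are the cumulative sums of squares of Incl\'an and Tiao (1994) and the least squares method of Bai (1994). De Gregorio and Iacus (2007) applied them to discretely observed diffusions. Later work includes Iacus and Yoshida (2012) on quasi-likelihood, Bibinger {\it et al.} (2017) on general volatility processes and Tonaki and Uchida (2021) on ergodic models.

When the conditional mean is unknown, these tools are applied to residuals. For kernel residuals of stationary mixing series see Chen {\it et al.} (2005) and Mohr and Neumeyer (2019), who use compactly supported regressors or trimming. De Gregorio and Iacus (2007, Section 4) use untrimmed kernel residuals on a \emph{fixed} time interval, where the drift cannot be estimated consistently. They state that, with the bandwidth of Silverman (1986), the change point estimator behaves as if the drift were known. Their argument makes no use of the bandwidth. It treats the difference quotients of the path as bounded in probability, although they are of order $\sqrt n$.

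In this paper we ask for which bandwidths that statement is true, and what the estimator does otherwise. The fit lowers the squared residuals most at levels which the path seldom visits. Since the path meets these levels at particular times, the loss imitates a time-varying volatility and competes with the true change. We find the exact point at which it prevails and describe the estimator at that point. In particular we obtain a proof of the original statement for Silverman's bandwidth.

The difficulty is that the kernel weights are functions of the errors which they multiply, and their denominators involve the whole future of the path. The closest results known to us concern integrated regressors. Gao {\it et al.} (2009) and Wang and Phillips (2012) treat kernel quadratic forms without denominators, which are martingales. Duffy (2015) gives uniform rates for the Nadaraya--Watson estimator on the part of the range where the occupation density is bounded below. Used term by term, such rates control our cross products only to order $\sqrt{n/h}$. Theorem \ref{exp} below gives $h^{-1/2}$ up to logarithms, on the whole range and simultaneously in the bandwidth and the time window.

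Section \ref{sec:model} describes the model, the expansion of the residuals and the case of no change. Section \ref{sec:asy} contains the results on estimation. Section \ref{sec:corr} shows that correcting the diagonal terms removes the thresholds. The proofs are collected in the Appendix.

\section{The least squares estimator with fitted drift}\label{sec:model}

Let $W$ be a standard Brownian motion and let
\begin{equation}\label{sde}
\de X_t=b(X_t)\de t+\sqrt{\theta(t)}\,\de W_t,\qquad X_0=x_0,\quad 0\le t\le1 .
\end{equation}
Fix $\tau_0\in(0,1)$ and put $k_0=[n\tau_0]$. The function $\theta(t)$ equals $\theta_1=\theta>0$ for $t\le k_0/n$ and $\theta_2=\theta+\vartheta_n$ afterwards. Throughout, $\theta$ is fixed and $\vartheta_n\to0$. We write $X^\circ$ for the solution driven by the same $W$ with $\theta(t)\equiv\theta$. The drift $b$ and the kernel $K$ always satisfy the following conditions.
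\begin{itemize}
\item[A1.] $b$ is locally Lipschitz on $\mathbb R$, and $X$ and $X^\circ$ do not explode.
\item[A2.] $K$ is a symmetric Lipschitz probability density, $K\le K(0)$, and $K(u)\le Ce^{-|u|/C}$ for some $C$.
\end{itemize}
The data are $X_i=X_{i/n}$, $i=0,\dots,n$. Let $v_i=\theta_1$ for $i\le k_0$ and $v_i=\theta_2$ for $i>k_0$, and set
$$
\xi_i=\sqrt n(X_i-X_{i-1}),\qquad Z_i=\sqrt{nv_i}\,(W_{i/n}-W_{(i-1)/n}),
$$
$$
K_{ij}=K\Big(\frac{X_{j-1}-X_{i-1}}h\Big),\qquad M_i=\sum_{j=1}^nK_{ij},\qquad w_{ij}=\frac{K_{ij}}{M_i}.
$$
The Nadaraya--Watson estimator is $\hat b(X_{i-1})=\sqrt n\sum_jw_{ij}\xi_j$, and its standardized residuals are $\hat Z_i=\xi_i-\sum_jw_{ij}\xi_j$. Define
$$
\hat S_k=\sum_{i\le k}\hat Z_i^2,\qquad \hat D_k=\frac kn-\frac{\hat S_k}{\hat S_n},\qquad \hat V_k=\frac{\hat S_n\hat D_k}{\sqrt{k(n-k)}} .
$$
Fitting a function with one step to the $\hat Z_i^2$ by least squares gives
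$$
\tilde k_0=\arg\max_{1\le k<n}|\hat V_k|,\quad \tilde\tau_0=\frac{\tilde k_0}n,\quad
\tilde\theta_1=\frac{\hat S_{\tilde k_0}}{\tilde k_0},\quad
\tilde\theta_2=\frac{\hat S_n-\hat S_{\tilde k_0}}{n-\tilde k_0}.
$$

Define $\lambda_i$ and the remainder $r_i$ by
\begin{equation}\label{dec}
\hat Z_i^2=Z_i^2-\lambda_i+r_i,\qquad \lambda_i=2w_{ii}v_i-\sum_jw_{ij}^2v_j .
\end{equation}
In regression with a fixed design, $\lambda_i$ is the usual loss of degrees of freedom (Hall and Marron, 1990), and the remaining quadratic form is controlled by the inequality of Hanson and Wright (1971). Our first theorem gives a bound of that type although the errors generate the design.

\begin{theorem}\label{exp}
There is an absolute constant $\gamma\ge2$ such that, with probability tending to one, for all $h\in[1/n,1]$ and all sets $I\subset\{1,\dots,n\}$ of consecutive integers,
\begin{equation}\label{hw}
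\Big|\sum_{i\in I}r_i\Big|\le(\log n)^\gamma\min\Big\{h^{-1/2},\ \big(|I|\max_{i\in I}w_{ii}\big)^{1/2}\Big\}.
\end{equation}
\end{theorem}

From now on the bandwidth may depend on the data in any way, subject to the following condition.
\begin{itemize}
\item[A3.] $h\to0$ and $nh/(\log n)^{2\gamma}\to\infty$ in probability.
\end{itemize}
Let $L$ be the continuous occupation density of $X^\circ$, so that $\int_0^1f(X^\circ_s)\de s=\int f(x)L(x)\de x$. Put
$$
\Lambda_t=\int_0^t\frac{\de s}{L(X^\circ_s)},\qquad \Lambda^0_t=\Lambda_t-t\Lambda_1,\qquad \kappa=2K(0)-\int K^2>0 .
$$
The process $\Lambda$ is continuous and increasing, and $\Lambda_1=\Leb\{L>0\}$ is the length of the range of $X^\circ$. We shall see that $h\sum_{i\le nt}\lambda_i\to\theta\kappa\Lambda_t$. When there is no change this has the following consequence.

\begin{theorem}\label{H0}
Assume A3, $\vartheta_n=0$ and $\sqrt n\,h\stackrel p\to c\in[0,\infty]$. If $c>0$, then in the uniform norm
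$$
\sqrt{\frac n2}\,\hat D_{[nt]}\stackrel d\to W^0_t+\frac{\kappa}{\sqrt2\,c}\,\Lambda^0_t,
$$
where $W^0$ is a Brownian bridge independent of $X^\circ$ and $1/\infty=0$. If $c=0$, then $nh\hat D_{[nt]}\stackrel p\to\kappa\Lambda^0_t$ uniformly. The test which compares $\sqrt{n/2}\max_k|\hat D_k|$ with a quantile of $\sup|W^0|$ has asymptotically its nominal size if $c=\infty$, a strictly larger size if $0<c<\infty$, and size one if $c=0$.
\end{theorem}

\section{Asymptotic behaviour of the estimator}\label{sec:asy}

We impose the same condition on the size of the change as De Gregorio and Iacus (2007), and we introduce the ratio which governs the results.
\begin{itemize}
\item[A4.] $n\vartheta_n^2/\log n\to\infty$ and $\displaystyle\beta_n=\frac{\theta\kappa}{nh\vartheta_n}\stackrel p\to\beta$, a constant in $[-\infty,\infty]$.
\end{itemize}
For $0<t<1$ and real $\beta$ let
$$
\Gamma_\beta(t)=\frac{t\wedge\tau_0-t\tau_0+\beta\Lambda^0_t}{\sqrt{t(1-t)}},\qquad
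\Gamma_{\pm\infty}(t)=\frac{\Lambda_t^0}{\sqrt{t(1-t)}} .
$$
Almost surely these functions extend continuously to $[0,1]$, with value zero at both ends. Let $\mathcal M_\beta$ be the set of maximizers of $|\Gamma_\beta|$. Note that $\mathcal M_0=\{\tau_0\}$.

\begin{theorem}\label{cons}
Under A3 and A4, ${\rm dist}(\tilde\tau_0,\mathcal M_\beta)\stackrel p\to0$. If $\beta\ne0$, then $P(\mathcal M_\beta\subset O)>0$ for every nonempty open set $O\subset(0,1)$.
\end{theorem}

Thus for $\beta\ne0$ the estimator falls in any prescribed interval with probability bounded away from zero. Passing to subsequences along which $\beta_n$ converges gives the threshold.

\begin{corollary}
Let $h$ be deterministic and satisfy A3, and let $n\vartheta_n^2/\log n\to\infty$. Then $\tilde\tau_0$ is consistent if and only if $nh|\vartheta_n|\to\infty$.
\end{corollary}

For the rate and the limit law we need a two-sided standard Brownian motion $\mathcal W$, independent of $X^\circ$, and the variable
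$$
\Xi=\frac1{L(X^\circ_{\tau_0})}-\frac12\Big(\frac{\Lambda_{\tau_0}}{\tau_0}+\frac{\Lambda_1-\Lambda_{\tau_0}}{1-\tau_0}\Big).
$$

\begin{theorem}\label{dist}
Almost surely $\{\beta'\in\mathbb R:\tau_0\in\mathcal M_{\beta'}\}$ is a closed interval, with endpoints $-\infty\le\beta_-<0<\beta_+\le\infty$. Assume A3 and A4 with $\beta$ finite, and let
$$
E=\{\beta_-<\beta<\beta_+\},\qquad E'=\{\beta<\beta_-\}\cup\{\beta>\beta_+\}.
$$
\begin{itemize}
\item[(i)] On $E$ we have $|\beta\Xi|<1/2$, and conditionally on $E$
\begin{equation}\label{tilt}
\frac{n\vartheta_n^2(\tilde\tau_0-\tau_0)}{2\theta^2}\stackrel d\to
\arg\max_v\Big\{\mathcal W(v)-\frac{|v|}2+\beta\,\Xi\,v\Big\}.
\end{equation}
\item[(ii)] $\lim_{\delta\downarrow0}\limsup_nP(E',\ |\tilde\tau_0-\tau_0|\le\delta)=0$.
\item[(iii)] If $\beta=0$, then $P(E)=1$. If $\beta\neq0$, then $P(E)>0$ and $P(E')>0$. For all but countably many $\beta$, $P(E)+P(E')=1$.
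\end{itemize}
\end{theorem}

For $\beta=0$, \eqref{tilt} is the law obtained when the drift is known. So the bandwidths which give consistency also give the full rate and the usual confidence intervals. At the threshold each path has its own critical values $\beta_\pm$, and on crossing them the error jumps from order $1/(n\vartheta_n^2)$ to order one.

The two variances are more sensitive to the bandwidth than the change point is.

\begin{theorem}\label{levels}
Assume A3, A4 with $\beta=0$, and $\sqrt n\,h\stackrel p\to c\in[0,\infty]$. Put $\bar\Lambda=\big(\Lambda_{\tau_0}/\tau_0,\ (\Lambda_1-\Lambda_{\tau_0})/(1-\tau_0)\big)$. If $c>0$, then
$$
\sqrt n\,(\tilde\theta_1-\theta_1,\ \tilde\theta_2-\theta_2)\stackrel d\to\mathcal N-\frac{\theta\kappa}c\,\bar\Lambda,
$$
where $\mathcal N$ is centred normal with covariance $2\theta^2{\rm diag}(\tau_0^{-1},(1-\tau_0)^{-1})$ and independent of $X^\circ$. If $c=0$, then $nh(\tilde\theta_1-\theta_1,\tilde\theta_2-\theta_2)\stackrel p\to-\theta\kappa\bar\Lambda$.
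\end{theorem}

\begin{remark}
If $\vartheta_n=n^{-1/4}$, the change point is estimated as well as with known drift for $h\gg n^{-3/4}$, while the test and the variances need $h\gg n^{-1/2}$. Silverman's bandwidth is random and of exact order $n^{-1/5}$ in probability. It has $c=\infty$ and $\beta=0$ whenever $n\vartheta_n^2/\log n\to\infty$.
\end{remark}

\section{Estimation of the change point with corrected residuals}\label{sec:corr}

Both thresholds are caused by the diagonal of the quadratic form $\hat Z_i^2$ alone. To see this, restore the diagonal by setting
$$
\zeta_i=\hat Z_i^2+2w_{ii}\xi_i^2-\sum_jw_{ij}^2\xi_j^2 .
$$

\begin{theorem}\label{corr}
Replace $\hat Z_i^2$ by $\zeta_i$ in all the statistics, and let $h$ be any bandwidth satisfying A3. If $\vartheta_n=0$, the conclusion of Theorem \ref{H0} for $c=\infty$ holds. If $n\vartheta_n^2/\log n\to\infty$, the conclusions of Theorems \ref{cons}--\ref{levels} for $\beta=0$ and $c=\infty$ hold.
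\end{theorem}

\begin{remark}
On a fixed interval the same limits can be had by not fitting the drift at all. The point of Theorem \ref{corr} is that the dependence between weights and errors does no harm, even when a kernel window holds only a power of $\log n$ observations. We have not optimized $\gamma$. We make no claim about the estimator for bandwidths smaller than those in A3, or on a growing time interval.
\end{remark}

\section{Appendix}

We write $\ell=\log n$. Constants $C$ may depend on $K$, $\theta$ and $\tau_0$. The notation $x\lesssim y$ means $x\le C\ell^{a}y$ with an absolute exponent $a$, and ``w.h.p.'' means with probability tending to one. Fix $c_0\in(0,1]$ such that $K\ge K(0)/2$ on $[-c_0,c_0]$.

By localization and Gronwall's lemma, $X\to X^\circ$ uniformly in probability. Hence, outside an event of arbitrarily small probability, $b$ may be replaced by a bounded function, for which the Girsanov density has bounded second moment. It follows that statements about $X$ which hold w.h.p.\ for $b=0$ hold w.h.p.\ in general, and likewise for tightness.

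By A1 the law of $X^\circ$ is equivalent to that of $x_0+\sqrt\theta W$. For each fixed $t\in[0,1]$ we therefore have $L(X_t^\circ)>0$ a.s., by the Markov property if $t<1$ and by time reversal if $t=1$. So $\Lambda$ is a.s.\ continuously differentiable near $0$, $\tau_0$ and $1$.

\begin{lemma}\label{path}
Let $L_n$ and $\mathcal R_n$ be the occupation density and the range of $X$. Then $\sup|L_n-L|\stackrel p\to0$, and w.h.p.\ the following hold.
\begin{itemize}
\item[(a)] $|X_t-X_s|\le\ell(|t-s|+1/n)^{1/2}$ and $|L_n(x)-L_n(y)|\le\ell(|x-y|+1/n)^{1/2}$ for all $s,t,x,y$.
\item[(b)] $\Leb\{x\in\mathcal R_n:L_n(x)\le\eta\}\le\ell^2\eta$ for all $\eta\ge1/n$.
\item[(c)] For $\psi\in\{K,K^2\}$, all $x\in\mathcal R_n$ and all $h\in[1/n,1]$,
$$
\Big|\frac1{nh}\sum_j\psi\Big(\frac{X_{j-1}-x}h\Big)-\int\psi(u)L_n(x+hu)\de u\Big|\le\ell^2\{(nh)^{-1/2}+n^{-1/4}\}.
$$
\end{itemize}
\end{lemma}

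\begin{proof}
Let $b=0$. Then $X-x_0$ is a deterministic time change of a Brownian motion $B$, and $L_n$ is a combination, with bounded coefficients, of the local times of $B$ at two deterministic times. Brownian paths, and Brownian local time as a function of space, have modulus of continuity $O(\sqrt{\delta\log(1/\delta)})$ (McKean, 1962, for the latter). This gives (a) and the tightness of $L_n$ in the uniform norm. For general $b$, this tightness and $X\to X^\circ$ give $L_n\to L$.

The local time of $B$ at level $x$ and time $t$ has the law of $(|B_t|-|x|)^+$, and $x$ is visited with probability $P(|B_t|>|x|)$. So the expected measure of the visited levels with local time at most $\eta$ is at most $2\eta$. The measure in (b) thus has expectation at most $C\eta$. Markov's inequality at the $O(\ell)$ dyadic values of $\eta$ between $1/n$ and $1$ proves (b) for $\eta\le1$. For $\eta>1$ use (a).

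For (c), fix $x$ and $h$. Let $\psi_h(y)=h^{-1}\psi((y-x)/h)$, $\delta^2=(nh)^{-1}+n^{-1/2}$ and $\mathcal F_i=\sigma(X_s,s\le i/n)$. The difference in (c) is $\sum_je_j$, where
$$
e_j=\int_{(j-1)/n}^{j/n}\{\psi_h(X_{j-1})-\psi_h(X_s)\}\de s,\qquad |e_j|\le \frac C{nh}.
$$
Given $\mathcal F_i$, the density of $X_s$ is at most $C(s-i/n)^{-1/2}$, and its derivative in $s$ is at most $C(s-i/n)^{-3/2}$ in absolute value. Therefore $E(\sum_{j>i}|e_j|\mid\mathcal F_i)\le C$, and $|E(e_j\mid\mathcal F_i)|\le Cn^{-1/2}(j-i-1)^{-3/2}$ for $j\ge i+2$. Summing, and then expanding the square, we get
$$
\Big|E\Big(\sum_{j>i}e_j\Bigm|\mathcal F_i\Big)\Big|\le C\delta^2,\qquad
E\Big(\Big(\sum_{j>i}e_j\Big)^2\Bigm|\mathcal F_i\Big)\le C\delta^2 .
$$
The martingale $m_i=E(\sum_je_j\mid\mathcal F_i)$ thus satisfies $|m_0|\le C\delta$ and $E((m_n-m_{i-1})^2\mid\mathcal F_i)\le C\delta^2$ for all $i$. Under these conditions the John--Nirenberg inequality (Garsia, 1973) gives $P(|m_n|>u\delta)\le Ce^{-u/C}$. Take $u=\ell^2/2$ and a union bound over a grid of mesh $n^{-10}$ in $[x_0-n,x_0+n]\times[1/n,1]$. The Lipschitz property of $\psi$ extends the bound to all $(x,h)$.
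\end{proof}

In the next two lemmas $b=0$ and $h$ is deterministic. Put $Y_i=\sqrt nX_{i-1}$ and $H=\sqrt n\,h$, so that $Y_{i+1}=Y_i+Z_i$ and $K_{ij}=K((Y_j-Y_i)/H)$. As \eqref{hw} is invariant under translation of the path, we may take $Y_1$ uniform on $[0,1]$ and independent of $W$.

For a function $f$ let $\|f\|=\sup_z|f(z)|e^{-|z|}$. Given a function $U\ge0$ and $i<j\le n$, define $q^f_{ij}$ by
$$
q^f_{ij}(x,y)\de y=E\Big[f(Z_i)\exp\Big(-\sum_{i<l<j}U(Y_l)\Big);\ Y_j\in\de y\Bigm|Y_i=x\Big].
$$
We write $\varphi^f_{ij}$ when $U=0$, and omit $f$ when $f=1$.

\begin{lemma}\label{green}
Let $N\ge\max(1,H^2)$. Suppose that $U\ge N^{-1}K((\cdot-y_0)/H)$ and $\int U\le C\ell^6H/N$. Put $\omega(y)=1+|y-y_0|/H$. Then, uniformly in $i,x,y$,
\begin{itemize}
\item[(a)] $|q^f_{ij}(x,y)|\le C\|f\|(j-i)^{-1/2}$;
\item[(b)] $\sum_j|q^f_{ij}(x,y)|\le C\ell\|f\|\,\omega(y)N/H$;
\item[(c)] $\sum_j|q^f_{ij}(x,y)|\le C\ell^8\|f\|\,\omega(y)$ if $Ef(Z_i)=0$.
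\end{itemize}
\end{lemma}

\begin{proof}
We have $|q^f_{i,i+1}|\le C\|f\|$, and $|q^f_{ij}(x,y)|\le E|f(Z_i)|q_{i+1,j}(x+Z_i,y)$ for $j\ge i+2$. This proves (a), and reduces (b) to $f=1$ because $N/H\ge1$.

Let $\bar U=1-e^{-U}$ and $G(y)=\sum_jq_{ij}(x,y)$, and think of the walk as killed at $y$ with probability $\bar U(y)$. Then $\int G\bar U\le1$, since this is a probability of being killed. As $\bar U\ge1/(CN)$ within $c_0H$ of $y_0$, some point $y_1$ of that interval has $G(y_1)\le CN/H$. Decomposing at the first killing time,
$$
q_{ij}(x,y)=\varphi_{ij}(x,y)-\sum_{i<l<j}\int q_{il}(x,z)\bar U(z)\varphi_{lj}(z,y)\de z .
$$
Since $|\partial_y\varphi_{lj}|\le C/(j-l)$ and $\int G\bar U\le1$, we get $|G'|\le C\ell$. Hence $G(y)\le CN/H+C\ell H\omega(y)$, which gives (b) because $H\le N/H$.

If $Ef(Z_i)=0$ and $j\ge i+2$, then
$$
\varphi^f_{ij}(x,y)=Ef(Z_i)\{\varphi_{i+1,j}(x+Z_i,y)-\varphi_{i+1,j}(x,y)\}.
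$$
So $|\varphi^f_{ij}|\le C\|f\|/(j-i)$ for all $j>i$. Telescoping the exponential from the other end gives
$$
q^f_{ij}(x,y)=\varphi^f_{ij}(x,y)-\sum_{i<l<j}\int\varphi^f_{il}(x,z)\bar U(z)q_{lj}(z,y)\de z .
$$
By (b), the sum over $j$ of the absolute values is at most $C\ell\|f\|\{1+\ell\,\omega(y)(N/H)\int U\}$. This proves (c).
\end{proof}

Put $\varepsilon_i=Z_i^2-v_i$. When $b=0$,
\begin{equation}\label{rem}
r_i=-2w_{ii}\varepsilon_i+\sum_jw_{ij}^2\varepsilon_j-2\sum_{j\ne i}w_{ij}Z_iZ_j+\sum_{j\ne l}w_{ij}w_{il}Z_jZ_l .
\end{equation}
This is a fixed linear combination of the six terms $M_i^{-d}\Pi_i$ listed below. A star means that the indices of summation differ from each other and from $i$. The number of these indices is $\nu$, and $\chi=1$ marks the terms with no factor $Z_i$ or $\varepsilon_i$.
$$
\begin{array}{c|c|c|c}
\Pi_i&d&\nu&\chi\\ \hline
\varepsilon_i&1,\,2&0&0\\
Z_i\sum^*_jK_{ij}Z_j&1,\,2&1&0\\
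\sum^*_jK_{ij}^2\varepsilon_j&2&1&1\\
\sum^*_{j,l}K_{ij}K_{il}Z_jZ_l&2&2&1
\end{array}
$$
In every case $\nu+\chi\le2d-1$.

\begin{lemma}\label{mom}
Let $N\ge\max(1,H^2)$ and $1/N\le s\le2\ell^5/N$. Let $I$ be a set of $m$ consecutive indices, $g=\min(N/H,\sqrt m)$, and $J$ a deterministic interval of length $g$. For $p=2\lceil\ell\rceil$ and each $\Pi_i$ in the table,
$$
Q(s)=\sum_{i\in I}1_J(Y_i)\,e^{-sM_i}\,\Pi_i\qquad\mbox{satisfies}\qquad (EQ(s)^p)^{1/p}\lesssim gN^{(\nu+\chi)/2}.
$$
\end{lemma}

\begin{proof}
We use repeatedly that $1\le g\le N/H$ and $H\le\sqrt N$.

\emph{Expansion.} We start with the usual decoupling by random colouring (see Rudelson and Vershynin, 2013). Colour the indices independently and uniformly with $0,\dots,\nu$. A sum over distinct $(i,j_1,\dots,j_\nu)$ is $(\nu+1)^{\nu+1}$ times the average of the sums in which the entries have colours $0,\dots,\nu$ respectively. By Minkowski's inequality it suffices to bound such a restricted sum for a fixed colouring.

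Its $p$th power is a sum over $p$ tuples. Group the terms by the pattern of equalities and order relations among the $(\nu+1)p$ entries. There are at most $(3p)^{3p}$ patterns, and we fix one. Call its distinct entries $u_1<\dots<u_\mu$ vertices. By the colouring, each vertex is either a \emph{centre} (a value of $i$) or a \emph{neighbour}, and never both. Its multiplicity is the number of entries equal to it. Join the centre of each tuple to the neighbours of that tuple by edges.

Let $F_a(Z_{u_a})$ be the product of the factors $Z_{u_a}$ or $\varepsilon_{u_a}$ attached to vertex $a$. A vertex of multiplicity $k$ has $\|F_a\|\le(Cp)^{2k}$. Call a vertex \emph{simple} if exactly one such factor is attached to it. In that case $EF_a(Z_{u_a})=0$.

Condition on $Y_{u_a}=y_a$ for all $a$. The product of the $p$ exponentials becomes $\exp(-\sum_lU(Y_l))$, where $U=s\sum K((\cdot-y_a)/H)$, the sum running over the centres with multiplicity. This function is now deterministic and $\int U=psH$. So Lemma \ref{green} applies, with $y_0$ the position of any centre. By the Markov property, the expectation of one term is in absolute value at most
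\begin{equation}\label{term}
C\|F_\mu\|\int\prod_{\rm centres}1_J(y_a)\prod_{\rm edges}\psi\Big(\frac{y_a-y_{a'}}H\Big)\prod_{a<\mu}\big|q^{F_a}_{u_au_{a+1}}(y_a,y_{a+1})\big|\,\de y ,
\end{equation}
where $\psi$ is $K$ or $K^2$. Here the density of $Y_{u_1}$ and the remaining exponential factors have been bounded by one.

\emph{Summation over times.} Put $c_a=1$ for a simple vertex, $c_a=g$ for any other centre and $c_a=N/H$ for any other neighbour. Let $\omega_a$ be $1$ plus $H^{-1}$ times the distance from $y_a$ to the nearest position of a centre. For fixed $y$, sum successively over $u_\mu,\dots,u_2$. The sum over $u_{a+1}$ is at most $C\ell^8\|F_a\|c_a\omega_{a+1}$, for the following reasons.
\begin{itemize}
\item For a simple vertex this is Lemma \ref{green}(c), and for the other neighbours it is (b).
\item If $a$ is a centre other than the last centre, then $u_a$ and $u_{a+1}$ both lie in $I$. So (a) gives $\sqrt m$ and (b) gives $N/H$, and we take the smaller.
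\end{itemize}
The only exception is the last centre. There we use (a) and lose a factor of at most $\sqrt n$. Finally $u_1$ takes at most $n$ values, and $c_\mu\ge1$. Thus the sum of \eqref{term} over the pattern is at most $n^{3/2}(C\ell)^{30p}\,\mathcal I$, where
$$
\mathcal I=\prod_ac_a\int\prod_{\rm centres}1_J(y_a)\prod_{\rm edges}\psi\Big(\frac{y_a-y_{a'}}H\Big)\prod_a\omega_a\,\de y .
$$

\emph{Integration over positions.} Centres have $\omega_a=1$. Every edge ends at a centre, and $\int\psi(u)(1+|u|)\de u<\infty$. Hence integrating a vertex against one of its edges gives $CH$, weight included. Unused edges are bounded by $C$. We omit these constants, whose product is at most $C^p$.

A neighbour integrated against an edge contributes $Hc_a$. This is $H\le\sqrt N$ if it is simple and $N$ otherwise, so at most $\sqrt N$ per unit of multiplicity.

If $\chi=0$, integrate the neighbours in this way and then each centre over $J$. A centre contributes $g$ if it has multiplicity one and $g^2$ otherwise. Thus $\mathcal I\le(CgN^{\nu/2})^p$.

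If $\chi=1$, consider a connected component made of $\alpha$ tuples, with $\rho\le\alpha$ centres. Integrate along a spanning tree rooted at a centre, and integrate the root over $J$. The centres contribute $g^2(Hg)^{\rho-1}$.
\begin{itemize}
\item If $\alpha=1$, all the neighbours are simple, and the component gives $g^2H^\nu=g(gH)H^{\nu-1}\le gN^{(\nu+1)/2}$.
\item If $\alpha\ge2$, the centres give $g^2$ when $\rho=1$, and $g^\rho(gH)H^{\rho-2}\le(g\sqrt N)^\rho$ when $\rho\ge2$. Both are at most $(g\sqrt N)^\alpha$. The neighbours give at most $N^{\nu\alpha/2}$.
\end{itemize}
Thus $\mathcal I\le(CgN^{(\nu+1)/2})^p$. Summing over the patterns and taking the $p$th root proves the lemma, since $n^{3/(2p)}\le e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exp}]
First let $b=0$. We prove the bound for each of the six terms, on the event of Lemma \ref{path}. There $|Z_i|\le2\ell$, $|Y_i|\le n$ and $\sum_i|\Pi_i|\le C\ell^2n^3$.

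Since $w_{ii}\ge1/n$, the right side of \eqref{hw} is at least $n^{-1/2}$. As $M_i\ge K(0)$, changing $h$ by $n^{-10}$ changes each $w_{ij}$ by $O(\ell n^{-7})$. So it suffices to consider multiples $h$ of $n^{-10}$.

By Lemma \ref{path}(a), $|Y_j-Y_i|\le c_0H$ whenever $|j-i|\le c_0^2H^2/(2\ell^2)$. Hence $M_i\ge\ell^{-3}\max(1,H^2)$ for large $n$. For $d=1,2$ write
$$
M_i^{-d}=\int_0^\infty s^{d-1}e^{-sM_i}\de s .
$$
The range $s\le n^{-10}$ is negligible. So is the range $s\ge s_*=\ell^5/\max(1,H^2)$, where $sM_i\ge\ell^2$. Cover the rest by $O(\ell)$ blocks $[\sigma,2\sigma]$, with $\sigma=2^{-k}s_*$ and $k\ge1$.

For each block put $N=\max(1/\sigma,1,H^2)$, so that $1/N\le s\le2\ell^5/N$ on the block. With $m=|I|$, partition the line into intervals $J$ of length $g=\min(N/H,\sqrt m)$. By Lemma \ref{mom}, Minkowski's inequality and $\nu+\chi\le2d-1$,
\begin{equation}\label{block}
\Big|\int_\sigma^{2\sigma}s^{d-1}Q(s)\de s\Big|\lesssim\frac g{\sqrt N}
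\end{equation}
in $L^p$ norm. A variable exceeds $\ell$ times its $L^p$ norm with probability at most $\ell^{-p}$, which is smaller than any power of $1/n$. So \eqref{block} holds w.h.p.\ for all the polynomially many choices of $h$, $I$, $\sigma$ and $J$ meeting $[-n,n]$.

Fix a block. Call $J$ \emph{active} if it contains some $Y_i$ with $i\in I$ and $M_i\le\ell^2N$. The other intervals are negligible, because there $e^{-sM_i}\le e^{-\ell^2}$. We count the active intervals in two ways.

By Lemma \ref{path}(a), the points $Y_i$, $i\in I$, meet at most $C\ell\sqrt m/g$ intervals. So the block contributes $\lesssim\sqrt{m/N}$. If any interval is active, then $1/N\le C\ell^2\max_Iw_{ii}$. This proves the second bound in \eqref{hw}.

If $g=\sqrt m$, then $m/N\le\sqrt m/H\le1/h$, and the first bound follows too. Otherwise $g=N/H$. On the scale of $X$ the intervals then have length $\epsilon=N/(nh)\le1$, and
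$$
\epsilon\ge\max\{h,(nh)^{-1}\}\ge n^{-1/2}.
$$
By Lemma \ref{path}(a) and (c), $L_n\le C\ell^2\sqrt\epsilon$ throughout each active interval. All but two of these intervals lie inside $\mathcal R_n$, so by Lemma \ref{path}(b) there are at most $C\ell^4\epsilon^{-1/2}$ of them. The block therefore contributes $\lesssim\epsilon^{-1/2}g/\sqrt N=h^{-1/2}$. Summing over the blocks completes the case $b=0$.

For general $b$, the change of measure gives the same bound for $\hat Z_i^2-\xi_i^2+\lambda_i$, which is a function of $X$. W.h.p.\ $|b|$ and its Lipschitz constant are at most $\ell$ on $\mathcal R_n$, and then
$$
\xi_i^2-Z_i^2=2n^{-1/2}Z_i\,b(X_{i-1})1\{|b(X_{i-1})|\le\ell\}+O(\ell^3/n).
$$
The first term is a conditionally Gaussian martingale difference with conditional variance at most $C\ell^2/n$. The exponential inequality and a union bound give, w.h.p.\ for all $I$,
\begin{equation}\label{drift}
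\Big|\sum_{i\in I}(\xi_i^2-Z_i^2)\Big|\lesssim\sqrt{|I|/n}.
\end{equation}
Since $\sqrt{|I|/n}$ is at most the minimum in \eqref{hw}, the proof is complete.
\end{proof}

From now on $R_k=\sum_{i\le k}r_i$ and $\mathcal E_k=\sum_{i\le k}\varepsilon_i$.

\begin{lemma}\label{lev}
Assume A3. Fix $t_0\in[0,1]$ and a sequence $\delta_n\to0$, and put $k_*=[nt_0]$. Then
\begin{itemize}
\item[(a)] $\sup_t|h\sum_{i\le nt}\lambda_i-\theta\kappa\Lambda_t|\stackrel p\to0$;
\item[(b)] $\max_{|i-k_*|\le n\delta_n}|nh\lambda_i-\theta\kappa/L(X^\circ_{t_0})|\stackrel p\to0$;
\item[(c)] $\max_{k\ne k_*}|R_k-R_{k_*}|/\sqrt{|k-k_*|}\stackrel p\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L^{(i)}=L(X^\circ_{(i-1)/n})$. By Lemma \ref{path}, uniformly in $i$,
$$
\frac{M_i}{nh}=L^{(i)}+o_p(1),\qquad \frac1{nh}\sum_jK_{ij}^2=L^{(i)}\int K^2+o_p(1).
$$
Hence, for each $\eta>0$ and uniformly over the $i$ with $L^{(i)}\ge\eta$,
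\begin{equation}\label{bulk}
nhw_{ii}=K(0)/L^{(i)}+o_p(1),\qquad nh\lambda_i=\theta\kappa/L^{(i)}+o_p(1).
\end{equation}
For small $\eta$ and $\delta$, the event that $L(X_t^\circ)\ge\eta$ whenever $|t-t_0|\le2\delta$ has probability as close to one as we like. This proves (b). On the same event, use the second bound in \eqref{hw} for $|k-k_*|\le n\delta$ and the first for the other $k$. The maximum in (c) is then $O_p(\ell^\gamma/\sqrt{nh})$, which proves (c).

For (a), let $\phi$ be continuous with values in $[0,1]$, zero on $[0,\eta]$ and one on $[2\eta,\infty)$. By \eqref{bulk} and convergence of Riemann sums, uniformly in $t$,
$$
h\sum_{i\le nt}\lambda_i\phi(L^{(i)})\stackrel p\to\theta\kappa\int_0^t\frac{\phi(L(X_s^\circ))}{L(X_s^\circ)}\de s .
$$
Let $F_\eta$ be the compact set of levels in the range of $X^\circ$ where $L\le2\eta$. The last integral differs from $\Lambda_t$ by at most $\Leb(F_\eta)$.

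The remaining indices have $X_{i-1}$ within $o_p(1)$ of $F_\eta$. We have $|\lambda_i|\le Cw_{ii}$, and the sum of $w_{ii}$ over the design points in any interval of length $c_0h$ is at most $2$. These indices therefore contribute at most $C\Leb(F_\eta)+o_p(1)$ to $h\sum|\lambda_i|$. Finally $\Leb(F_\eta)\to0$ a.s.\ as $\eta\to0$, by the computation in the proof of Lemma \ref{path}(b).
\end{proof}

\begin{lemma}\label{supp}
(a) Given $0<u<u'<1$, there is $C_1$ such that, for every $\rho$, with positive probability $\Lambda_1\ge\rho$, $\Lambda_t\le C_1t$ on $[0,u]$, and $\Lambda_1-\Lambda_t\le C_1(1-t)$ on $[u',1]$.

(b) For every $\epsilon>0$, with positive probability $|\Lambda_t-\Lambda_{t_0}|\le\epsilon|t-t_0|$ for all $t\in[0,1]$ and all $t_0\in\{0,\tau_0,1\}$.
\end{lemma}

\begin{proof}
By equivalence of laws we may take $X^\circ=\sqrt\theta W$.

(a) For $t\le u$, $\Lambda_t$ can only increase if $L$ is replaced by the occupation density of the path on $[0,u]$. So $\sup_{t\le u}\Lambda_t/t$ is bounded by an a.s.\ finite function of the increments on $[0,u]$. The same holds on $[u',1]$. Choose $C_1$ so that both bounds are at most $C_1$ with positive probability. The event $|X^\circ_{u'}-X^\circ_u|\ge\rho$ is independent of them and implies $\Lambda_1\ge\rho$.

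(b) Let $u_j=j\tau_0/5$. With positive probability $|X_t^\circ-X^\circ_{u_2}|<\epsilon$ on $[u_2,u_3]$. The occupation density of this shifted piece then exceeds $\tau_0/(20\epsilon)$ on some interval. By countability there are fixed $|z|<\epsilon$ and $0<\delta<\epsilon$ such that, with positive probability, this happens on $[z-2\delta,z+2\delta]$.

By the Markov property and the full support of Wiener measure, we may also require that $|X^\circ_{u_2}+z|\le\delta$, that $|X^\circ|\le\delta$ on $[0,u_1]\cup[u_4,1]$, and that $|X^\circ|\le4\epsilon$ throughout. Then $\Lambda_1\le8\epsilon$, and $\Lambda'\le20\epsilon/\tau_0$ on $[0,u_1]\cup[u_4,1]$. This gives (b) with $40\epsilon/\tau_0$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{H0}]
By \eqref{dec} and Lemma \ref{lev}, with or without a change, uniformly in $k$,
\begin{equation}\label{sum}
\hat S_k=\sum_{i\le k}v_i+\mathcal E_k-\frac{\theta\kappa}h\Lambda_{k/n}+o_p(\sqrt n+h^{-1}).
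\end{equation}
The pairs $(Z_i,\varepsilon_i)$ are independent and have uncorrelated components. By the functional central limit theorem, $\mathcal E_{[nt]}/(\theta\sqrt{2n})$ converges jointly with $W$, and hence jointly with $\Lambda$, to a Brownian motion independent of $W$. Since $\hat S_n/n\stackrel p\to\theta$, both limits follow.

Let $0<c<\infty$. By Anderson's (1955) inequality, $P(\sup|W^0+f|>x)\ge P(\sup|W^0|>x)$ for every continuous $f$. The left side is close to one when $\sup|f|$ is large, and $\sup|\Lambda^0|$ is unbounded by Lemma \ref{supp}(a). So the size strictly exceeds the nominal one.

For $c=0$ we need $\Lambda^0\not\equiv0$ a.s. If $\Lambda$ were linear, the continuous function $L(X^\circ_t)$ would be a positive constant. But it vanishes when the path attains its maximum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
For a sequence $y$ put $V_k(y)=(\frac kn\sum_{i\le n}y_i-\sum_{i\le k}y_i)/\sqrt{k(n-k)}$. Then $\hat V_k=V_k(v)+V_k(\varepsilon)-V_k(\lambda)+V_k(r)$, and
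$$
|V_k(y)|\le\frac1{\sqrt n}\Big(\frac{|\sum_{i\le k}y_i|}{\sqrt k}+\frac{|\sum_{i>k}y_i|}{\sqrt{n-k}}\Big).
$$
As in Bai (1994), the H\'ajek--R\'enyi inequality gives $\max_k|V_k(\varepsilon)|=O_p(\sqrt{\ell/n})$. Lemma \ref{lev}(c) with $t_0=0,1$ gives $\max_k|V_k(r)|=o_p(n^{-1/2})$. Both are $o_p(|\vartheta_n|)$. A direct computation gives $V_k(v)=\vartheta_n\{\Gamma_0(k/n)+o(1)\}$ uniformly.

Take $\delta_n\to0$ so slowly that the error in Lemma \ref{lev}(a) is $o_p(\sqrt{\delta_n})$. Then
$$
-nhV_k(\lambda)=\theta\kappa\Gamma_\infty(k/n)+o_p(1)
$$
uniformly for $\delta_n\le k/n\le1-\delta_n$. For the other $k$, both $nhV_k(\lambda)$ and $\Gamma_\infty(k/n)$ are $O_p(\sqrt{\delta_n})$, by Lemma \ref{lev}(a) and (b). Hence, uniformly in $1\le k<n$,
\begin{equation}\label{glob}
\hat V_k=\vartheta_n\{\Gamma_0(k/n)+\beta_n\Gamma_\infty(k/n)+o_p(1+|\beta_n|)\}.
\end{equation}
Dividing by $|\vartheta_n|(1+|\beta_n|)$ and using the continuity of $\Gamma_\beta$ proves the first claim.

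Let $\beta\ne0$, take $[u,u']\subset O$ and work on the event of Lemma \ref{supp}(a). Divide $|\Gamma_\beta|$ by $|\beta|\Lambda_1$, or by $\Lambda_1$ if $\beta$ is infinite. The result is within $O(1/\rho)$ of $\sqrt{t/(1-t)}$ on $[0,u]$ and of $\sqrt{(1-t)/t}$ on $[u',1]$. The first function is strictly increasing and the second strictly decreasing. So $\mathcal M_\beta\subset O$ when $\rho$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dist}]
The left and right derivatives of $\Gamma_\beta$ at $\tau_0$ are
$$
\frac{\beta\Xi+1/2}{\sqrt{\tau_0(1-\tau_0)}}\qquad\mbox{and}\qquad\frac{\beta\Xi-1/2}{\sqrt{\tau_0(1-\tau_0)}},
$$
so $\tau_0$ is never a minimizer of $\Gamma_\beta$. Consequently $\tau_0\in\mathcal M_\beta$ if and only if $\pm\Gamma_\beta(t)\le\Gamma_\beta(\tau_0)$ for all $t$, and in that case $\Gamma_\beta(\tau_0)>0$ and $|\beta\Xi|\le1/2$. These inequalities are affine in $\beta$, so they define a closed interval.

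We have $\Gamma_0\ge0$ and $\Gamma_0(\tau_0)-\Gamma_0(t)\ge|t-\tau_0|/C$. Hence $|\beta_\pm|\ge1/(C\Upsilon)$, where
$$
\Upsilon=\sup_t|\Gamma_\infty(t)|+\sup_{t\ne\tau_0}\frac{|\Gamma_\infty(t)-\Gamma_\infty(\tau_0)|}{|t-\tau_0|}<\infty\quad\mbox{a.s.}
$$
On the event of Lemma \ref{supp}(b), $\Upsilon\le C\epsilon$. Thus $P(E)>0$ for every finite $\beta$, and $P(E)=1$ for $\beta=0$. Since $E'=\{\tau_0\notin\mathcal M_\beta\}$, Theorem \ref{cons} gives (ii), and $P(E')>0$ for $\beta\ne0$. The laws of $\beta_\pm$ have at most countably many atoms, which completes (iii).

On $E$, $\Gamma_\beta$ is a convex combination of $\Gamma_0$, with positive weight, and some $\Gamma_{\beta'}$ with $\tau_0\in\mathcal M_{\beta'}$. So $\mathcal M_\beta=\{\tau_0\}$ and $|\beta\Xi|<1/2$. By \eqref{glob} there is $\delta_n\to0$, with $n\delta_n\vartheta_n^2\to\infty$, such that on $E$, up to an event of vanishing probability, $\tilde k_0-k_0$ maximizes
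$$
\Psi_n(u)=\vartheta_n\sqrt{k_0(n-k_0)}\,(\hat V_{k_0+u}-\hat V_{k_0})\qquad\mbox{over }|u|\le n\delta_n .
$$
Put $k=k_0+u$, $T_k=\frac kn\hat S_n-\hat S_k$ and $\rho_u=\{k(n-k)/(k_0(n-k_0))\}^{1/2}$. Then
$$
\rho_u\Psi_n(u)=\vartheta_n\{u\hat S_n/n-(\hat S_k-\hat S_{k_0})-(\rho_u-1)T_{k_0}\}.
$$
By \eqref{sum} and Lemma \ref{lev}(b) and (c), uniformly in $|u|\le n\delta_n$,
\begin{align*}
\hat S_n/n&=\theta+\vartheta_n\{1-\tau_0-\beta\Lambda_1+o_p(1)\},\\
T_{k_0}/n&=\vartheta_n\{\tau_0(1-\tau_0)+\beta\Lambda^0_{\tau_0}+o_p(1)\},\\
\rho_u-1&=\frac un\Big\{\frac{1-2\tau_0}{2\tau_0(1-\tau_0)}+o(1)\Big\},\\
\hat S_k-\hat S_{k_0}&=\theta u+\vartheta_nu^+-\frac{\vartheta_n\beta u}{L(X^\circ_{\tau_0})}+\mathcal E_k-\mathcal E_{k_0}+o_p(|\vartheta_nu|+\sqrt{|u|}).
\end{align*}
Substitution gives
\begin{equation}\label{loc}
\rho_u\Psi_n(u)=-\vartheta_n(\mathcal E_k-\mathcal E_{k_0})+\vartheta_n^2\Big(-\frac{|u|}2+\beta\Xi u\Big)+o_p(1+\vartheta_n^2|u|).
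\end{equation}
For $\eta>0$ and $x\ge1$, the H\'ajek--R\'enyi inequality yields
$$
P\Big(\max_{|u|\ge x\vartheta_n^{-2}}\frac{|\mathcal E_k-\mathcal E_{k_0}|}{|u|}>\eta|\vartheta_n|\Big)\le\frac C{\eta^2x}.
$$
So on $\{|\beta\Xi|\le1/2-2\eta\}$ we have $\Psi_n(u)<0=\Psi_n(0)$ for all $x\vartheta_n^{-2}\le|u|\le n\delta_n$, except with probability $C/(\eta^2x)+o(1)$. Letting $x\to\infty$ and then $\eta\to0$ shows that $\vartheta_n^2(\tilde k_0-k_0)$ is tight on $E$.

Now take $u=[2\theta^2v/\vartheta_n^2]$ with $v$ in a compact interval. By Donsker's theorem, $-\vartheta_n(\mathcal E_k-\mathcal E_{k_0})$ converges to $2\theta^2\mathcal W(v)$. It depends only on increments of $W$ in a window which shrinks to $\tau_0$, so the convergence is joint with $W$ and the limit is independent of $W$. By \eqref{loc}, conditionally on $E$, $\Psi_n/(2\theta^2)$ converges to $\mathcal W(v)-|v|/2+\beta\Xi v$ uniformly on compact sets. This process has an a.s.\ unique maximizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives (i).
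\end{proof}

\begin{proof}[Proof of Theorem \ref{levels}]
By Theorem \ref{dist}, $\tilde k_0-k_0=O_p(\vartheta_n^{-2})=o_p(n)$. Hence $\vartheta_n(\tilde k_0-k_0)$ and $\mathcal E_{\tilde k_0}-\mathcal E_{k_0}$ are $o_p(\sqrt n)$. From \eqref{sum},
$$
(\tilde\theta_1-\theta_1,\tilde\theta_2-\theta_2)=\Big(\frac{\mathcal E_{k_0}}{k_0},\frac{\mathcal E_n-\mathcal E_{k_0}}{n-k_0}\Big)-\frac{\theta\kappa}{nh}\bar\Lambda+o_p\Big(\frac1{\sqrt n}+\frac1{nh}\Big).
$$
The joint convergence in the proof of Theorem \ref{H0} gives both statements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corr}]
For $b=0$, $\zeta_i-\xi_i^2$ consists of the last two sums in \eqref{rem}. The proof of Theorem \ref{exp} bounded each of the six terms separately. By the change of measure and \eqref{drift}, the bound \eqref{hw} therefore holds for $\zeta_i-Z_i^2$ with any drift, and so does Lemma \ref{lev}(c). Thus $\zeta_i$ has the decomposition \eqref{dec} with $\lambda_i=0$. The four preceding proofs apply with all the terms arising from $\lambda_i$, including their errors, deleted.
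\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} 6, 170--176.

Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Ser. Anal.} 15, 453--472.

Bibinger, M., Jirak, M., Vetter, M. (2017). Nonparametric change-point analysis of volatility. {\it Ann. Statist.} 45, 1542--1578.

Chen, G., Choi, Y.K., Zhou, Y. (2005). Nonparametric estimation of structural change points in volatility models for time series. {\it J. Econometrics} 126, 79--114.

Cs\"org\H{o}, M., Horv\'ath, L. (1997). {\it Limit Theorems in Change-Point Analysis}. Wiley.

De Gregorio, A., Iacus, S.M. (2007). Least squares volatility change point estimation for partially observed diffusion processes. arXiv:0709.2967.

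Duffy, J.A. (2015). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787.

Gao, J., King, M., Lu, Z., Tj{\o}stheim, D. (2009). Specification testing in nonlinear and nonstationary time series autoregression. {\it Ann. Statist.} 37, 3893--3928.

Garsia, A.M. (1973). {\it Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin.

Hall, P., Marron, J.S. (1990). On variance estimation in nonparametric regression. {\it Biometrika} 77, 415--419.

Hanson, D.L., Wright, F.T. (1971). A bound on tail probabilities for quadratic forms in independent random variables. {\it Ann. Math. Statist.} 42, 1079--1083.

Iacus, S.M., Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. {\it Stochastic Process. Appl.} 122, 1068--1092.

Incl\'an, C., Tiao, G.C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. {\it J. Amer. Statist. Assoc.} 89, 913--923.

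McKean, H.P. (1962). A H\"older condition for Brownian local time. {\it J. Math. Kyoto Univ.} 1, 195--201.

Mohr, M., Neumeyer, N. (2019). Nonparametric volatility change detection. arXiv:1906.02996.

Page, E.S. (1954). Continuous inspection schemes. {\it Biometrika} 41, 100--115.

Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} 18, no. 82.

Silverman, B.W. (1986). {\it Density Estimation for Statistics and Data Analysis}. Chapman and Hall.

Tonaki, Y., Uchida, M. (2021). Change point inference in ergodic diffusion processes based on high frequency data. arXiv:2104.11438.

van der Vaart, A.W., Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

Wang, Q., Phillips, P.C.B. (2012). A specification test for nonlinear nonstationary models. {\it Ann. Statist.} 40, 727--758.

\endgroup
\end{document}
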